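# Sketch Learned Sort: a Distribution-Free Sort Algorithm with $\mathcal{O}(n\sqrt{\log n})$ Expected Complexity on a Real RAM with Word-Size Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A Learned Sort escapes the comparison lower bound by rounding a computed real number to an array index. Existing guarantees for such algorithms need assumptions on the key distribution. Han's $\mathcal{O}(n\sqrt{\log n})$ algorithm handles arbitrary reals, but it rounds to integers of unbounded length. We show that neither distributional assumptions nor long rounding are needed. Our randomized algorithm, Sketch Learned Sort, sorts any $n$ reals in $\mathcal{O}(n\sqrt{\log n})$ expected time and linear space. It runs on a real RAM with unit-cost exact arithmetic whose floor function returns only integers below $n$. The main step locates all keys among up to $2^{\varepsilon\sqrt{\log n}}$ arbitrary pivots in linear expected time, for a constant $\varepsilon>0$. It does so by rounding weighted sums of many keys. By known reductions, the same time bound holds on this machine for convex hulls, Voronoi diagrams and Euclidean minimum spanning trees of planar points in general position.

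## 1 Introduction

Comparison sorting takes $\Omega(n\log n)$ time because each comparison has few outcomes. A Learned Sort (Kraska et al., 2019; Kristo et al., 2020) fits a model of the cumulative distribution function (CDF), evaluates it on each key, and rounds the result to a bucket number. One such rounding can reveal about $\log n$ bits.

It has been unclear whether this helps on every input. Sato & Matsui (2025) prove an $\mathcal{O}(n\log\log n)$ expected bound for PCF Learned Sort when the keys are independent samples from a density bounded away from zero and infinity. They leave broader distributions open. For general inputs they obtain $\mathcal{O}(n\sqrt{\log n})$ by calling the algorithm of Han (2020). That algorithm takes floors whose length grows with the precision needed to separate the keys, and this length is not bounded by any function of $n$. We know of no published $o(n\log n)$ bound for arbitrary reals when rounding is limited to array indices.

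We propose Sketch Learned Sort, which **sorts any $n$ reals in $\mathcal{O}(n\sqrt{\log n})$ expected time on a unit-cost real RAM whose floor function returns only integers below $n$**. The expectation is over the algorithm's random choices, and the output is always correct. If the floor function returns only integers below $R$, where $2\le R\le n$, the bound is $\mathcal{O}(n\log n/\sqrt{\log R})$.

Our CDF model is the empirical CDF of a random sample. It is accurate for every input, but evaluating it on a single key requires a search. We therefore evaluate it on many keys together. To see why this can help, suppose that the keys are positive and have vastly different magnitudes. Equal-width bins separate almost none of them. However, $\sum_i i\,x_i/\sum_i x_i$ rounds to the index of the largest key, which can then be removed from both sums. We extend this observation to arbitrary nested clusters, using sums from which a constant number of floors can correct about $\sqrt{\log n}$ predictions.

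Section 2 describes earlier work. Section 3 gives the algorithm, the lemmas with their intuition, and the theorems. Section 4 discusses scope and limitations, and Section 5 concludes. Appendix A proves the lemmas.

## 2 Related Work

Our question comes from Learned Sorts (Section 2.1). The outer algorithm is a sample sort (Section 2.2), and the closest earlier result is a non-comparison sort (Section 2.3). Our tools come from sparse recovery and packed arithmetic (Section 2.4).

### 2.1 Algorithms with Machine Learning

Sato & Matsui (2025) separate a recursive sorting framework from the bucketing method it calls, and we keep this separation. Zeighami & Shahabi (2024) obtain $\mathcal{O}(n\log\log n)$ expected time for distribution classes that can be learned by models with constant evaluation time. Much earlier, Devroye & Klincsek (1981) showed that bucket sort takes linear expected time for square-integrable densities with compact support. All these bounds depend on the input distribution.

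### 2.2 Comparison Sorts

Exact arithmetic without rounding does not remove the $\Omega(n\log n)$ bound (Ben-Or, 1983). Sample sort (Frazer & McKellar, 1970) divides an array by $k$ random pivots at a cost of $\mathcal{O}(\log k)$ per key. We reduce this cost to a constant.

Faster algorithms without rounding are known for structured inputs. Turkcan (2026) treats sumsets. Van der Hoog et al. (2026) treat geometric problems whose points are already sorted by both coordinates.

### 2.3 Non-Comparison Sorts

Integers that fit in a machine word can be sorted in $\mathcal{O}(n\sqrt{\log\log n})$ expected time (Han & Thorup, 2002). Han (2020) converts arbitrary reals to integers in the same order, deterministically and in $\mathcal{O}(n\sqrt{\log n})$ time, using unrestricted floors.

Unrestricted floors combined with exact arithmetic are extremely powerful. They sort integers of any length in linear time (Kirkpatrick & Reisch, 1984) and decide PSPACE in polynomial time (Bertoni et al., 1985). Our floor can be simulated by $\mathcal{O}(\log n)$ comparisons, so it speeds up the ordinary real RAM by at most a logarithmic factor.

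### 2.4 Sparse Recovery and Packed Arithmetic

Finding a dominant coordinate from a ratio of two linear measurements is a known device (Indyk et al., 2011). Removing identified items from several hashed sums is the idea of invertible Bloom lookup tables (Goodrich & Mitzenmacher, 2011). We analyze such removals by expansion, as for expander codes (Sipser & Spielman, 1996).

We also use table lookup on packed words, and our $\sqrt{\log n}$ arises from the same balance as in Chan & Pătraşcu (2010). Scattered memory access is an instruction of the ultra-wide word RAM (Farzan et al., 2015). We simulate it using Chinese remaindering and Kronecker substitution (see Brent & Zimmermann, 2010). The cost is shared among independent computations, in the spirit of Uhlig (1974).

## 3 Methods

Section 3.1 fixes the machine, Section 3.2 reduces sorting to bucketing, and Section 3.3 gives the bucketing method and the resulting theorems.

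### 3.1 Notation and Setup

Logarithms have base two, and $[N]=\{1,\dots,N\}$. We use the real RAM of Erickson et al. (2020). Real registers support exact $+,-,\times,\div$ and comparisons. Word registers have $\Theta(\log n)$ bits and support the usual word operations, indirect addressing and conversion to reals. We allow uniform random choices from a word-sized range. The only conversion from reals to words is

$$y\mapsto\lfloor y\rfloor\qquad\text{for }0\le y<R,$$

where $2\le R\le n$ is the *rounding range*. Every instruction costs one unit, and space is counted in registers.

A finite set $P$ of *pivots* divides $[\min P,\max P]$ into *buckets*: the pivots themselves and the open intervals between consecutive pivots. The length of such an interval is a *gap*. Throughout, $c$ and $d_0$ are sufficiently large absolute constants.

### 3.2 Learned-Sort Framework

**Algorithm description.** The framework draws pivots, finds the bucket of every key, and recurses.

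> **Algorithm 1: sorting $m$ keys**
> 1. Put $d=\lfloor\sqrt{(\log\min(m,R))/c}\rfloor$ and $k=2^d$.
> 2. If all keys are equal, return. If $d<d_0$, use MergeSort and return.
> 3. Let $P$ consist of the minimum, the maximum and $k-2$ independent random keys. Sort $P$ and remove duplicates.
> 4. Find the bucket of every key with a bucketing method $\mathcal M$.
> 5. If an open bucket has more than $m/\sqrt k$ keys, return to line 3.
> 6. Sort the open buckets recursively and concatenate all buckets.

**Expected complexity.** Only line 4 is difficult.

**Lemma 3.1.** *If $\mathcal M$ performs line 4 in $\mathcal{O}(m)$ expected time and $\mathcal{O}(m)$ space for every $P$, then Algorithm 1 sorts $n$ keys in $\mathcal{O}(n\log n/\sqrt{\log R})$ expected time and $\mathcal{O}(n)$ space.*

Each level has linear expected cost and lowers $\log m$ by at least $d/2$. Appendix A.1 gives the calculation.

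### 3.3 Sketch Learned Sort

Fix $d\ge d_0$ and a sorted pivot set $P$ with $2\le|P|\le k=2^d$. Put

$$\Lambda=k^6,\qquad B=k^7,\qquad N=k^8,\qquad h=20d,\qquad \beta=k^{20h},\qquad \Delta=2000.$$

We use freely that $\beta$ exceeds any fixed power of $k$ once $d_0$ is large enough.

We divide the keys into *jobs* of $N$ keys each and aim to finish a job in $\mathcal{O}(N)$ instructions. Within a job, a key or pivot has an $\mathcal{O}(d)$-bit name. A list of $h$ names has $\mathcal{O}(d^2)$ bits, so it fits in a word.

**Wide memory access.** Jobs need to access the records of $h$ keys at once. Consider an array of $2^f$ entries of $f$ bits. A *gather* takes up to $h$ addresses packed in a word and returns their entries packed in a word. A *scatter* writes up to $h$ entries at distinct addresses. Our machine has neither instruction, but it can provide them to many programs together.

**Lemma 3.2.** *Let $fh$ be sufficiently large and let $G=2^{4fh}\le R$. Consider $G$ programs, each with a private array of $2^f$ entries of $f$ bits, initially zero. Suppose that each executes at most $T$ instructions, counting a gather or scatter as one. After preprocessing of cost $G^{\mathcal{O}(1)}$, which depends only on $f$ and $h$, all $G$ programs can be run in $\mathcal{O}(GT)$ time.*

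Each program owns a prime, and one real register stores the entries of all programs at one address as residues. Multiplication then selects a different address for each program. The proof is in Appendix A.2. We take $f=14d$.

**Training.** Start with every pivot in its own group, as its own *leader*. Process the gaps in nondecreasing order. At each gap, merge the two adjacent groups and keep the leader of the larger one, breaking ties arbitrarily. Let $\operatorname{lead}_r(p)$ be the leader of $p$ after all gaps of length at most $r$ have been processed. Let $\Gamma(p)$ be the set of gap lengths at which the leader of $p$ changes. Then:

- **(L1)** The group of $p$ at radius $r$ has diameter at most $(k-1)r$. If $|p-p'|\le r$, then $\operatorname{lead}_r(p)=\operatorname{lead}_r(p')$.
- **(L2)** If $r'\le r$ and $g=\operatorname{lead}_r(p)$, then $\operatorname{lead}_{r'}(g)=g$.
- **(L3)** $|\Gamma(p)|\le d$, because each change at least doubles the group. If $(r',r]$ misses $\Gamma(p)$, then $\operatorname{lead}_{r'}(p)=\operatorname{lead}_r(p)$.

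For every $i\in[N]$, choose independently and uniformly

$$a_i\in\{0,\dots,\Lambda-1\},\qquad u_i\in\{1+\tfrac1\beta,1+\tfrac2\beta,\dots,2\},\qquad b_1(i),\dots,b_\Delta(i)\in\{0,\dots,B-1\},$$

and put $\omega_i=\beta^{-a_i}$. All jobs share these choices, so they can share lookup tables.

**Guesses and sketches.** Consider one job with keys $x_1,\dots,x_N$. Let $q_i$ be the pivot nearest to $x_i$, with ties going left, and put $\nu_i=\omega_i|x_i-q_i|$. The job does not know these values. A key is *live* until the job reports its bucket, and then it is *retired*.

The job has $\Delta$ *layers*. In layer $l$, key $i$ belongs to *block* $b_l(i)$. Each layer holds its own *guess* $g_i\in P$ for every live key. The *residual* in that layer is $\rho_i=\omega_i(x_i-g_i)$, so $|\rho_i|\ge\nu_i$. The *sketch* of a set of keys is the pair

$$Y_0=\sum u_i\rho_i,\qquad Y_1=\sum i\,u_i\rho_i,$$

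summed over its live members. Retiring a key includes subtracting it from its sketches in every layer.

A live key is *valid at* $\theta$ in a layer if

$$\nu_i\le\theta\quad\text{and}\quad g_i=\operatorname{lead}_r(q_i)\ \text{ for some }0<r\le\theta/\omega_i.$$

Validity at $\theta$ implies validity at every larger threshold. By (L1), it also implies $|\rho_i|\le k\theta$.

The job lowers $\theta$ while keeping all live keys valid. Property (L3) suggests about $d$ corrections per key, and we will make up to $h=20d$ corrections in constant time.

> **Algorithm 2: one job**
> 1. Let $\theta$ be the largest gap. Set all guesses to the leader of the whole set $P$, and compute the block sketches.
> 2. While some gap is at most $\theta\beta^\Lambda$:
>    - Let $\gamma$ be the largest such gap.
>    - If $\gamma\beta^2<\theta$, perform a *jump* and set $\theta\leftarrow\gamma\beta^2$.
>    - Perform a *sweep* from $\theta$ and set $\theta\leftarrow\theta\beta^{-\Lambda}$.
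> 3. Find the bucket of each remaining key by comparing it with its guess.

After a gap $\gamma$ has been chosen twice, $\theta\beta^\Lambda\le\gamma\beta^{2-\Lambda}<\gamma$. Hence there are at most $2k$ iterations. Their thresholds depend only on $P$.

**Sweeps.** Different sweeps have different numbers of corrections to make, so we first estimate these numbers. If sweep $e$ starts at $\theta$, put

$$J_e=(\theta\beta^{-2\Lambda-4},\,\theta\beta^\Lambda],\qquad \lambda_e(i)=\mathbf 1\big[\,|x_i-q_i|\in J_e\big]+\frac{|\Gamma(q_i)\cap J_e|}{d}\le2.$$

Successive starting points differ by a factor of at least $\beta^\Lambda$. Thus a number lies in at most four intervals $J_e$, and $\sum_e\lambda_e(i)\le8$.

At its start, the job draws $k^6$ independent uniform indices from $[N]$ and computes their values $\lambda_e(i)$ directly. This takes $\mathcal{O}(k^7d)=\mathcal{O}(N)$ time. Let $\hat m_e$ be $k^2$ times the sample sum of $\lambda_e$. Let $M_e$ be the least power of two that is at least $10^8(\hat m_e+N/k)/\Lambda$. Then

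$$k\le M_e\le B,\qquad \sum_e\Lambda M_e=\mathcal{O}(N).\tag{1}$$

In sweep $e$, each layer combines blocks with the same number modulo $M_e$ into a *bin* and adds their sketches. The sweep uses the thresholds $\theta_t=\theta\beta^{-t}$.

Every bin has its own counter $t$, initially zero. While $t<2\Lambda$, the bin attempts a *step* at $\theta_t$, described next. If the step succeeds, $t$ increases by one. If it fails, the bin *waits* until one of its members is retired and then tries again. Bins that can act are kept in a queue. When the queue is empty, the block sketches are brought up to date and the sweep ends.

**Steps.** A *hypothesis* $(j,z)$ consists of an index $j\in[N]$ and a list of at most $h$ triples $(i,p,p')\in[N]\times P\times P$ with distinct indices $i\ne j$. We put $z_i=\omega_i(p-p')$ for listed indices and $z_i=0$ otherwise. The hypothesis proposes that $\rho_i\approx z_i$ for all $i\ne j$, and says nothing about key $j$.

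A bin with sketch $(Y_0,Y_1)$ performs a step at $\theta$ as follows, where $\theta'=\theta/\beta$.

1. Compute $y_s=\lfloor\beta^4Y_s/\theta\rfloor$ for $s=0,1$. Look up a hypothesis satisfying
$$\Big|(y_1-jy_0)\theta\beta^{-4}-\sum_i(i-j)u_iz_i\Big|\le\theta\beta^{-3}.\tag{2}$$
If none exists, the step fails and changes nothing.
2. For every listed live member $i$ of the bin, put $\hat x_i=g_i+z_i/\omega_i$. If $j$ is a live member, put $\hat x_j=g_j+\eta\lfloor(x_j-g_j)/\eta\rfloor$, where $\eta=\theta\beta^{-2}/\omega_j$.
3. For each estimate $\hat x_i$, let $p$ be its nearest pivot. If $\omega_i|\hat x_i-p|>\theta'/4$, retire key $i$ with the bucket of $\hat x_i$. Otherwise set $g_i\leftarrow\operatorname{lead}_{\theta'/\omega_i}(p)$ in this layer.

**Jumps.** A jump crosses a range of scales that contains no gap. It uses the blocks and guesses of layer 1. Call a live key *far* if $|x_i-g_i|>k\gamma$. A far key is retired with the open bucket adjacent, on its side, to the radius-$\gamma$ group of $g_i$.

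For each block, repeat the following while $\max(|Y_0|,|Y_1|)>\gamma\beta$. If $Y_0\neq 0$ and the integer nearest to $Y_1/Y_0$ is the index of a far member, retire that member. Otherwise scan the block, retire all its far members, and go to the next block. The ratio is rounded only after checking that it lies in $[0,N+1]$.

**Good jobs.** Call key $i$ *noisy at* $\theta$ if $\nu_i\in(\theta\beta^{-4},\theta]$. Call it *active at* $\theta$ if it is noisy or if $\omega_i\gamma\in(\theta\beta^{-4},\theta]$ for some $\gamma\in\Gamma(q_i)$. Two keys are *partners* if they share a block in layer 1 and their values $\nu$ are positive with ratio in $[1/\beta,\beta]$. These notions do not depend on the course of the execution.

A job is *good* if the following conditions hold. The first three are required for every sweep and each of its thresholds $\theta=\theta_t$ with $0\le t<2\Lambda$.

- **(C1)** Every bin has at most $h$ members active at $\theta$.
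- **(C2)** Every set $S$ of keys noisy at $\theta$ meets at least $0.99\Delta|S|$ bins, counted over all layers.
- **(C3)** Take any bin and any hypothesis $(j,z)$. Take any vector $\sigma$ with $\sigma_i\in\{0\}\cup\{\omega_i(x_i-p):p\in P\}$ for active members of the bin and $\sigma_i=0$ otherwise. If $|\sum_i(i-j)u_i(\sigma_i-z_i)|\le2\theta\beta^{-3}$, then $|\sigma_i-z_i|\le\theta\beta^{-2}$ for all $i\ne j$.
- **(C4)** Blocks of layer 1 have at most $6k$ members, no key has two partners, and at most $k^4$ keys have a partner.

**Lemma 3.3.** *For any keys and pivots, a job is good with probability $1-\mathcal{O}(1/k)$.*

The factors $\omega_i$ spread the corrections over thresholds, and the blocks spread them over bins. The factors $u_i$ rule out inaccurate hypotheses. Appendix A.3 has the proof.

**Lemma 3.4.** *In a good job, suppose that a bin attempts a step at $\theta$ and that its live members are valid at $\theta$.*

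*(a) If at most one live member is noisy at $\theta$, the step succeeds.*

*(b) If the step succeeds, the reported buckets are correct and the remaining live members are valid at $\theta/\beta$.*

*(c) With shared tables built in $2^{\mathcal{O}(d^2)}$ time, the attempt takes $\mathcal{O}(1)$ instructions plus $\mathcal{O}(1)$ per retired key.*

A key that is not noisy is extremely close to a pivot, so its residual is nearly a scaled difference of pivots. The combination $Y_1-jY_0$ removes one further key exactly. See Appendix A.4.

**Lemma 3.5.** *In a good job, suppose that all live keys are valid at $\theta$ in all layers when sweep $e$ starts from $\theta$. Then the sweep reports only correct buckets and leaves all live keys valid at $\theta\beta^{-\Lambda}$. It takes $\mathcal{O}(B+\Lambda M_e)$ instructions plus $\mathcal{O}(1)$ per retired key.*

A bin can be stopped by two noisy keys, but other layers can identify those keys and release it. A permanent obstruction would force the number of noisy keys to grow geometrically along the thresholds. There are too few keys for that. Appendix A.5 makes this precise.

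**Lemma 3.6.** *In a good job, suppose that all live keys are valid at $\theta$ in all layers before a jump. Then the jump reports only correct buckets and leaves all live keys valid at $\gamma\beta^2$. Apart from scans, it takes $\mathcal{O}(B)$ instructions plus $\mathcal{O}(1)$ per retired key. All scans of the job together take $\mathcal{O}(k^5)$ instructions.*

This is the ratio argument from the introduction, which works unless the dominant key has a partner. See Appendix A.6.

The lemmas give the following theorems.

**Theorem 3.7.** *There are constants $c,d_0$ for which the following holds on the machine of Section 3.1. Let $d\ge d_0$ and $2^{cd^2}\le\min(m,R)$. Given any sorted set $P$ of between $2$ and $2^d$ pivots and any $m\le n$ keys in $[\min P,\max P]$, the buckets of all keys can be found in $\mathcal{O}(m)$ expected time and $\mathcal{O}(m)$ space.*

*Proof.* Consider a good job. After line 1 of Algorithm 2, every key is valid, with $r$ equal to the largest gap. Lemmas 3.5 and 3.6 maintain validity. When the loop ends, $\theta/\omega_i\le\theta\beta^\Lambda$ is smaller than every gap. Hence $g_i=q_i$ for every live key, and line 3 is correct. By (1), the number of instructions is at most

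$$T=\mathcal{O}\Big(N+kB+\sum_e\Lambda M_e+k^5\Big)=\mathcal{O}(N).$$

Run the jobs in batches of $G=2^{\mathcal{O}(d^2)}$ using Lemma 3.2. Stop any job that exceeds $T$ instructions or attempts an illegal operation. Check every reported bucket with two comparisons, and use binary search for missing or wrong answers. By Lemma 3.3, this costs $\mathcal{O}(N+Nd/k)=\mathcal{O}(N)$ per job in expectation. No independence between jobs is needed.

Fewer than $GN$ keys lie outside full batches, and we use binary search for them too. These searches and all preprocessing cost $2^{\mathcal{O}(d^2)}$. The space of a batch has the same bound. So does the range of every floor, after adding an offset to signed arguments. For large $c$, these quantities are at most $\min(m,R)$. ∎

**Theorem 3.8.** *On the machine of Section 3.1 with rounding range $2\le R\le n$, any $n$ reals can be sorted in $\mathcal{O}(n\log n/\sqrt{\log R})$ expected time, $\mathcal{O}(n\log n)$ worst-case time and $\mathcal{O}(n)$ space. For $R=n$, or $R=\lceil n^\varepsilon\rceil$ with any fixed $0<\varepsilon<1$, the expected time is $\mathcal{O}(n\sqrt{\log n})$.*

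*Proof.* Combine Lemma 3.1 with Theorem 3.7. For the worst-case bound, interleave the algorithm with MergeSort on a copy of the input and stop when either finishes. ∎

Counting decision-tree leaves shows that finding the sorted order takes $\Omega(n\log n/\log R)$ expected time. Hence $o(n\log n)$ expected time is possible on this machine exactly when $R\to\infty$.

**Corollary 3.9.** *On the same machine with $R=n$, the convex hull, Delaunay triangulation, Voronoi diagram and Euclidean minimum spanning tree of $n$ planar points in general position can be computed in $\mathcal{O}(n\sqrt{\log n})$ expected time.*

*Proof.* Sort by each coordinate. One sorted order gives the hull in linear time (Andrew, 1979). Given both orders and the permutation relating them, a real RAM without floors computes the other three structures in $\mathcal{O}(n\sqrt{\log n})$ expected time (van der Hoog et al., 2026, Theorem 5 and Corollary 6). ∎

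## 4 Discussion

**Comparison with Han (2020) and Sato & Matsui (2025).** We reach Han's time bound with floors of $\log n$ bits in place of floors of unbounded length. His algorithm is deterministic, while ours is randomized.

Our algorithm can also serve as the internal sort of PCF Learned Sort, in which a key passes through $\mathcal{O}(\log\log n)$ bucketing levels and one internal sort. The combination keeps the $\mathcal{O}(n\log\log n)$ expected bound under the density assumption. It takes $\mathcal{O}(n\sqrt{\log n})$ expected time on every input and rounds only to array indices.

**Limitations of the model.** We rely on exact unit-cost arithmetic. In particular, Lemma 3.2 multiplies very long integers held in real registers, although it pays for every word extracted from them. The bound does not transfer to floating-point hardware, or to models that charge for long coefficients (Fischer et al., 2026). The constants are enormous, and we report no experiments.

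**Open questions.** For $R=n$, we know no lower bound beyond $\Omega(n)$. In our method a key needs about $d$ corrections, each described by about $d$ bits, which limits $d$ to $\mathcal{O}(\sqrt{\log n})$. We do not know whether $\mathcal{O}(n\log\log n)$ is possible for all inputs, or whether the randomness can be removed.

## 5 Conclusion

On a real RAM with exact arithmetic, rounding to an array index is enough to sort arbitrary reals in $\mathcal{O}(n\sqrt{\log n})$ expected time. The algorithm uses the empirical CDF of a sample and evaluates it on many keys at once. In this model, a Learned Sort needs no assumption on the data to beat comparison sorting.

## A Proofs

We prove the lemmas in the order in which they were stated.

### A.1 Proof of Lemma 3.1

Put $\delta=m/\sqrt k\ge6$. Cut the sorted array into pieces of $\lfloor\delta/2\rfloor\ge\delta/3$ positions, ignoring any remainder. An open bucket with more than $\delta$ keys contains a whole piece from which nothing was sampled. This happens with probability at most $3\sqrt k\exp(-(k-2)/(3\sqrt k))\le1/2$.

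Lines 3–5 therefore run at most twice in expectation. Sorting $P$ costs $\mathcal{O}(kd)=\mathcal{O}(m)$, so each level of recursion has expected cost $\mathcal{O}(n)$.

Each recursive call lowers $\log m$ by at least $d/2$. Thus there are $\mathcal{O}(\log n/\sqrt{\log R})$ levels with $m\ge R$. When $m<R$, we have $d\ge\frac12\sqrt{(\log m)/c}$, so $\sqrt{\log m}$ falls by at least $1/(8\sqrt c)$. This gives $\mathcal{O}(\sqrt{\log R})$ further levels, which is within the bound because $R\le n$.

MergeSort is called only when $m$ or $R$ is bounded by a constant, and its cost is within the bound in both cases. Work space is released before recursing, apart from $\mathcal{O}(k)$ bucket boundaries, so the space is $\mathcal{O}(n)$. ∎

### A.2 Proof of Lemma 3.2

Put $\ell=fh$, so $G=2^{4\ell}$. Choose distinct primes $\pi_1,\dots,\pi_G\in(2^\ell,G^2]$ and let $Q\le G^{2G}$ be their product. Let $E_g\in[0,Q)$ be congruent to $1$ modulo $\pi_g$ and to $0$ modulo the other primes. For $0\le j<5G$, put

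$$C_j=\sum_{g=1}^G(G^j\bmod\pi_g)\,G^{5(g-1)}.$$

These integers and $G^{5G}$ can be computed by schoolbook arithmetic on words and loaded into real registers in $G^{\mathcal{O}(1)}$ time.

The base-$G$ digits of an integer in $[0,G^{5G})$ can be extracted in $\mathcal{O}(G)$ time. Divide it by $G^{5G}$, and then repeatedly multiply by $G$, take the floor and subtract it. Every floor is below $G$.

Let $A_g$ be the array of program $g$. For each address $a$, we store

$$Z_a=\sum_g A_g[a]\,E_g$$

in a real register. The programs run in rounds of one instruction each. Ordinary instructions are executed directly. It remains to serve all gathers and scatters of a round in $\mathcal{O}(G)$ time.

**Gathers.** Pad each request to a list $w_g$ of exactly $h$ addresses. For each of the $2^\ell$ possible lists $w$, compute $I_w=\sum_{g:w_g=w}E_g$. Then compute

$$V=\sum_w I_w\sum_{s=0}^{h-1}2^{sf}Z_{w[s]}.$$

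This takes $\mathcal{O}(G+h2^\ell)=\mathcal{O}(G)$ operations. For a program $g$ that made a request,

$$V\equiv\sum_{s=0}^{h-1}2^{sf}A_g[w_g[s]]\pmod{\pi_g}.$$

The right side is the packed answer, and it is less than $2^\ell<\pi_g$. So it suffices to find all residues $V\bmod\pi_g$.

We have $0\le V<2^\ell G^2Q^2\le G^{5G}$. Extract the base-$G$ digits $v_j$ of $V$ and compute

$$V'=\sum_jv_jC_j=\sum_g\Big(\sum_jv_j\,(G^j\bmod\pi_g)\Big)G^{5(g-1)}.$$

The inner sum is congruent to $V$ modulo $\pi_g$ and is less than $5G^4\le G^5$. Hence it is exactly the $g$-th base-$G^5$ digit of $V'$. We extract these digits and reduce them modulo the primes with word operations.

**Scatters.** First gather the old entries. A request now consists of addresses, old values and new values, which take $3\ell$ bits. Pad short requests with entries whose old and new values are equal.

For each possible request $w$, form $I_w$ as above. For each of its $h$ entries, add $(\text{new}-\text{old})\,I_w$ to the register $Z_a$ of that address. This restores the definition of every $Z_a$ in $\mathcal{O}(G+h2^{3\ell})=\mathcal{O}(G)$ time. ∎

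### A.3 Proof of Lemma 3.3

We use the following Chernoff bound (Mitzenmacher & Upfal, 2005, Theorem 4.4). If $X$ is a sum of independent indicators and $t\ge6\,\mathbb E X$, then $\Pr[X\ge t]\le2^{-t}$.

Over all sweeps there are at most $4k\Lambda=4k^7$ thresholds. By (1), there are $\mathcal{O}(k^8)$ pairs of a threshold and a bin.

**The sample.** Let $m_e=\sum_i\lambda_e(i)$. The estimate $\hat m_e$ has mean $m_e$ and variance at most $4k^{10}$. By Chebyshev's inequality, its error exceeds $N/k=k^7$ with probability at most $4k^{-4}$. So with probability $1-\mathcal{O}(k^{-3})$,

$$M_e\ge10^8m_e/\Lambda\qquad\text{for all }e.\tag{3}$$

Fix a sample satisfying (3). The choices $a_i,u_i,b_l(i)$ are independent of it. Since $M_e$ divides $B$, the bins of the keys are independent and uniform in each layer.

**Condition (C1).** Fix a threshold $\theta$ of sweep $e$ and write $M=M_e$. For any number $y$, at most four values of $a_i$ put $\omega_iy$ in $(\theta\beta^{-4},\theta]$, and none does unless $y\in J_e$. Thus key $i$ is noisy with probability at most $4\lambda_e(i)/\Lambda$ and active with probability at most $4d\lambda_e(i)/\Lambda$.

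By (3), a given bin has at most $4\cdot10^{-8}d$ active members in expectation. It has more than $h$ with probability at most $2^{-h}=k^{-20}$. A union bound gives (C1).

**Condition (C2).** The expected number of keys noisy at $\theta$ is at most $4\cdot10^{-8}M$. So there are at most $10^{-6}M$ of them, except with probability $2^{-\Omega(k)}$. Fix such values $a_i$ and a set $S$ of $s\ge1$ noisy keys.

Reveal the $2000s$ bin choices of $S$ one at a time. Each repeats an earlier bin with conditional probability at most $s/M$. A violation of (C2) needs more than $20s$ repeats, so its probability is at most

$$\binom{2000s}{20s}(s/M)^{20s}\le(300s/M)^{20s}.$$

There are at most $(M/s)^s$ choices of $S$. We have $300^{20}<10^{50}$ and $(s/M)^9\le10^{-54}$. Also $(s/M)^s\le1/M$, since this function decreases on $1\le s\le M/3$. The total probability is therefore at most

$$\sum_{1\le s\le10^{-6}M}\big(300^{20}(s/M)^{19}\big)^s\le\sum_{s\ge1}10^{-4s}M^{-10}\le k^{-10}.$$

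A union bound over the thresholds gives (C2).

**Condition (C3).** Fix all choices except the $u_i$, and suppose that (C1) holds. For each threshold and bin, there are at most $(k+1)^h\le k^{2h}$ vectors $\sigma$. There are at most $N(Nk^2+1)^h\le k^{12h}$ hypotheses. Neither family depends on the $u_i$.

Suppose that $|\sigma_i-z_i|>\theta\beta^{-2}$ for some $i\ne j$. Fix all multipliers other than $u_i$. The inequality in (C3) then confines $u_i$ to an interval of length at most $4/\beta$, so it holds with probability at most $5/\beta$. The total failure probability is $\mathcal{O}(k^{8+14h-20h})$.

**Condition (C4).** A block has expected size $k$, so some block of layer 1 exceeds $6k$ with probability at most $B2^{-6k}$.

Given the choices for one key, the other keys are its partners independently, each with probability at most $3/(B\Lambda)=3k^{-13}$. The expected number of keys with two partners is at most $9N^3k^{-26}=9k^{-2}$. The expected number with a partner is at most $3N^2k^{-13}=3k^3$. By Markov's inequality, (C4) fails with probability $\mathcal{O}(1/k)$. ∎

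### A.4 Proof of Lemma 3.4

First consider a live member that is not active at $\theta$. It is valid and not noisy, so $\nu_i\le\theta\beta^{-4}$. Write $g_i=\operatorname{lead}_r(q_i)$ with $r\le\theta/\omega_i$, and put $r_0=\theta\beta^{-4}/\omega_i$. If $r>r_0$, then $(r_0,r]$ misses $\Gamma(q_i)$, so (L3) lets us replace $r$ by $r_0$. In either case (L1) gives

$$|\rho_i|\le k\theta\beta^{-4}.\tag{4}$$

Let $\sigma_i=\rho_i$ for the live active members of the bin, and let $\sigma_i=0$ otherwise. We have $Y_1-jY_0=\sum(i-j)u_i\rho_i$, summed over the live members. By (4), the inactive ones contribute at most $2N^2k\theta\beta^{-4}$. Rounding contributes at most $(N+1)\theta\beta^{-4}$. Hence, for every $j\in[N]$,

$$\Big|(y_1-jy_0)\theta\beta^{-4}-\sum_i(i-j)u_i\sigma_i\Big|\le\tfrac12\theta\beta^{-3}.\tag{5}$$

**Part (a).** Let $j$ be the live noisy member, or any index if there is none. List $(i,q_i,g_i)$ for every live active member $i\ne j$. By (C1), this is a hypothesis. For listed indices, $|\sigma_i-z_i|=\nu_i\le\theta\beta^{-4}$. For the other indices $i\neq j$, we have $\sigma_i=z_i=0$. Replacing $\sigma$ by $z$ in (5) thus adds at most $2N^2\theta\beta^{-4}\le\frac12\theta\beta^{-3}$, which proves (2).

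**Part (b).** Let $(j,z)$ be any hypothesis satisfying (2). By (5), the premise of (C3) holds. Together with (4), this gives

$$|\rho_i-z_i|\le2\theta\beta^{-2}\le\theta'/4\qquad\text{for every live member }i\ne j.$$

So every estimate satisfies $\omega_i|x_i-\hat x_i|\le\theta'/4$. For $\hat x_j$, this follows directly from the choice of $\eta$. Put $r'=\theta'/\omega_i$. There are three cases for a live member $i$.

- *The key is retired.* Then $\hat x_i$ is strictly closer to $x_i$ than to any pivot, so the two numbers lie in the same open bucket.
- *The key gets the guess $\operatorname{lead}_{r'}(p)$.* Then $|x_i-p|\le r'/2$. Hence $\nu_i\le\theta'/2$ and $|q_i-p|\le r'$. By (L1), the guess equals $\operatorname{lead}_{r'}(q_i)$, so the key is valid at $\theta'$.
- *The key has no estimate.* Then $i\ne j$ and $z_i=0$, so $|x_i-g_i|\le r'/4$. Hence $\nu_i\le\theta'$ and $|q_i-g_i|\le r'$. Write $g_i=\operatorname{lead}_r(q_i)$. If $r\le r'$, the key is valid at $\theta'$. Otherwise (L1) and (L2) give $\operatorname{lead}_{r'}(q_i)=\operatorname{lead}_{r'}(g_i)=g_i$, with the same conclusion.

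**Part (c).** Validity gives $|Y_s|\le2N^2k\theta$, so $|y_s|\le\beta^5$. The floor defining $\hat x_j$ has absolute value at most $k\beta^2$. These three integers have $\mathcal{O}(d^2)$ bits.

The names of the guesses and the retirement marks are stored in the job's array with wide access. Thresholds and pivots are also passed by name. We tabulate the following maps.

1. A threshold and $(y_0,y_1)$ determine a hypothesis satisfying (2), or that none exists.
2. A layer and a hypothesis determine the addresses of the listed guesses. One gather fetches them, and another fetches the guess of $j$.
3. The threshold, $M_e$, the bin, the hypothesis, the fetched entries and the floor for $j$ determine the outcome of the step. The outcome is a list of retirements with their buckets and a list of at most $h+1$ *changes* $(i,g_i^{\rm old},g_i^{\rm new})$.
4. A layer and a list of changes determine at most two scatters that store the new guesses. They also determine the two reals $\sum i^su_i\omega_i(g_i^{\rm old}-g_i^{\rm new})$, for $s=0,1$, which are added to the sketch of the bin.

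Each map has an $\mathcal{O}(d^2)$-bit argument and otherwise depends only on $P$ and the shared random choices. Each entry can be computed in $2^{\mathcal{O}(d^2)}$ time, by exhaustive search for the first map. Retirements are carried out one at a time, each with $\mathcal{O}(\Delta)=\mathcal{O}(1)$ instructions. ∎

### A.5 Proof of Lemma 3.5

**Progress.** By Lemma 3.4(b), all reported buckets are correct, and the live members of a bin with counter $t$ are valid at $\theta_t$ in its layer. Work in other layers can only remove members of the bin, so it preserves this property. It suffices to show that every counter is at least $\Lambda$ when the queue becomes empty.

Consider that moment. For $0\le t\le2\Lambda+2$, let $X_t$ be the set of live keys with $\nu_i\in(\theta_{t+1},\theta_t]$, and put $n_t=|X_t|$. For $s<2\Lambda$, the live keys noisy at $\theta_s$ form the set

$$S_s=X_s\cup X_{s+1}\cup X_{s+2}\cup X_{s+3}.$$

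A bin with counter $s<2\Lambda$ is waiting, and it has lost no member since its last attempt. By Lemma 3.4(a), it contains two keys of $S_s$. These keys have $\Delta|S_s|$ memberships in total and meet at least $0.99\Delta|S_s|$ bins. So at most $0.01\Delta|S_s|$ bins have counter $s$.

Now let $t<2\Lambda$. A key of $X_t$ is not valid at $\theta_{t+1}$, so all its bins have counter at most $t$. Applying (C2) to $X_t$ and dividing by $\Delta$ gives

$$0.99\,n_t\le0.01\sum_{s\le t}|S_s|\le0.04\sum_{s\le t+3}n_s.\tag{6}$$

Suppose that some counter is below $\Lambda$. Then $n_s\ge1$ for some $s\le\Lambda+2$. Choose $t$ to maximize $n_t2^{-t}$. Then $n_t\ge1$ and $N2^{-t}\ge2^{-\Lambda-2}$, so $t\le\Lambda+2+8d<2\Lambda$. By maximality,

$$\sum_{s\le t+3}n_s\le n_t\sum_{s\le t+3}2^{s-t}<16\,n_t.$$

Substituting in (6) gives $0.99<0.64$, a contradiction.

**Cost.** Forming the bins takes $\mathcal{O}(B)$ instructions. There are at most $2\Lambda\Delta M_e$ successful steps. A failed attempt makes a bin wait, and a retirement wakes at most $\Delta$ bins. Thus the number of failed attempts is at most $\Delta M_e$ plus $\Delta$ per retired key. Lemma 3.4(c) bounds the cost of all attempts.

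It remains to update the block sketches. Retirements are subtracted from them immediately. For changes of guesses, every block has a log with room for $2\Lambda(h+1)$ changes, and a counter for its length. A change has $10d$ bits. The guesses, logs and counters occupy $\mathcal{O}(N+B\Lambda h)\le k^{14}$ entries, so they fit in the array with $f=14d$.

A step appends its changes in $\mathcal{O}(1)$ instructions. A table gives the addresses of the relevant length counters, which we gather. A second table uses their values to assign distinct log positions to the changes, including changes in the same block, and to compute the new counters. We then scatter both.

At the end of the sweep, we read each log in portions of $h$ changes. For each portion, map 4 of Appendix A.4 gives the amounts to add to the block sketch. We then reset the length counter. The logs contain $\mathcal{O}(h\Lambda M_e)$ changes in total, so this takes $\mathcal{O}(B+\Lambda M_e)$ instructions. All updates are additive, so the block sketches are exact afterwards. ∎

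### A.6 Proof of Lemma 3.6

Every guess in every layer has the form $\operatorname{lead}_r(q_i)$ with $r\le\theta/\omega_i\le\theta\beta^\Lambda$. No gap lies in $(\gamma,\theta\beta^\Lambda]$, so we may take $r\le\gamma$. The guesses therefore already meet the requirement for validity at $\gamma\beta^2$, and it remains to retire every key with $\nu_i>\gamma\beta^2$. By (L1),

$$\nu_i\le|\rho_i|\le\nu_i+k\gamma.\tag{7}$$

A far key lies outside the interval spanned by the radius-$\gamma$ group of $g_i$. That group contains its nearest pivot $q_i$, so the key lies in the open bucket adjacent to the group. All reported buckets are therefore correct. They are found in a table indexed by $\gamma$, $g_i$ and the side.

Fix a block with a live member, and let $i$ be a live member with the largest $\nu_i$. Let $i'$ be its partner, or put $i'=0$ if it has none. By (C4) and (7), every other live member has a residual of absolute value at most

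$$\xi=\nu_i/\beta+k\gamma.$$

**No key is missed.** If $\nu_i>\gamma\beta^2$, then $\xi\le2\nu_i/\beta$, and

$$|Y_1-i'Y_0|\ge\nu_i-2N^2\xi\ge\nu_i/2.$$

Hence $\max(|Y_0|,|Y_1|)\ge\nu_i/(2N+2)>\gamma\beta$, and the loop continues. If the loop instead ends with a scan, every remaining member has $\nu_i\le|x_i-g_i|\le k\gamma$. In both cases, no key with $\nu_i>\gamma\beta^2$ remains.

**Scans are rare.** Suppose that $\max(|Y_0|,|Y_1|)>\gamma\beta$. By (7), $\gamma\beta<2N^2(\nu_i+k\gamma)$, so $\gamma\le4N^2\nu_i/\beta$. It follows that $\nu_i>k\gamma$, so key $i$ is far. It also follows that $\xi\le5kN^2\nu_i/\beta$. If key $i$ has no partner, then

$$|Y_0|\ge\nu_i-2N\xi\ge\nu_i/2,\qquad |Y_1-iY_0|\le2N^2\xi<\nu_i/4.$$

The integer nearest to $Y_1/Y_0$ is then $i$, and this key is retired in $\mathcal{O}(1)$ instructions.

A scan can therefore occur only when key $i$ has a partner, and the scan retires key $i$. By (C4), the whole job has at most $k^4$ scans, each of cost $\mathcal{O}(k)$. Every other iteration either retires a key or ends the work on a block. ∎
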